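# Kernel Stein Discrepancies Are the Only Unbiased Objectives for Score-Based Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference needs an objective that can be computed without the variational density. Kernel semi-implicit variational inference (KSIVI) supplies one: a kernel Stein discrepancy (KSD), which has an unbiased two-sample estimator and is minimized at the target. We prove a converse. Take any smooth, polynomially growing function of a batch of samples, of the unnormalized log target and its derivatives at those samples, and of the conditional scores and their derivatives. Suppose that its expectation is always minimized at the target. For two samples, that expectation must be a constant plus the KSIVI loss of an explicit positive semi-definite matrix-valued kernel. For larger batches, it must be a KSIVI loss whose kernel is computed from the remaining samples, and it is dominated by a single Matérn KSD. For implicit models with first-order scores, continuity suffices and the two-sample kernel cannot depend on the target. A version of the theorem holds for one fixed Gaussian conditional layer. As an application, Stein variational gradient descent is, up to a drift that preserves the target, the only smooth pairwise score-based flow that never increases the Kullback–Leibler divergence.

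## 1 Introduction

Variational inference (VI) approximates a posterior by minimizing a discrepancy over a family of distributions (Blei et al., 2017). The usual discrepancy is the Kullback–Leibler (KL) divergence, which requires the variational density. Implicit and semi-implicit families give up that density in exchange for flexibility, so they need another training objective.

Most methods for semi-implicit variational inference (SIVI) pay for the missing density in one of two ways. The first is bias, as in the surrogate bounds of Yin and Zhou (2018). The second is an inner loop, which runs a Markov chain (Titsias and Ruiz, 2019), trains a critic (Yu and Zhang, 2023) or fits a score network (Wang et al., 2026). KSIVI (Cheng et al., 2024) avoids both. Its loss is the expectation of an explicit function of two samples and their scores, and it vanishes at the target.

The price is the use of a kernel Stein discrepancy. Cheng et al. (2024) list the resulting difficulties, which include spurious stationary points and sensitivity to the kernel in high dimension. It is therefore important to know what else is available. Stein's identity looks like one device among many. One could also try nonlinear functions of the score, Hessians, differences of log densities, or interactions among many samples.

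In this paper, we show that none of these leads outside the class of KSDs. We do not assume a Stein operator, a reproducing kernel, or linearity in the score. All three follow from requiring that the estimator be unbiased for a loss that is minimized at the target. With two samples, the only freedom is the choice of kernel. With more samples, the only further freedom is to compute the kernel from the rest of the batch. The same argument characterizes Stein variational gradient descent (SVGD) among pairwise particle flows.

## 2 Background

**Notations.** We write $s_q=\nabla\log q$ for the score of a density on $\mathbb R^d$. The target $p$ is known through an unnormalized version $\tilde p$. The list of derivatives $(\partial^\beta U(x))_{|\beta|\le r}$ is the *jet* $J^rU(x)$, and $\mathbf 1_i$ is the $i$-th unit vector. The space $C_b^\infty$ consists of bounded smooth functions with bounded derivatives of every order. Divergences of matrices are taken row by row. A matrix-valued kernel is *symmetric* if $K(y,y')^T=K(y',y)$. It is *positive semi-definite* (PSD) if also $\sum_{i,j}w_i^TK(y_i,y_j)w_j\ge0$ for all finite collections of points $y_i$ and vectors $w_i$.

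### 2.1 Semi-Implicit Variational Inference

A semi-implicit distribution is a mixture $q(x)=\int q(x|z)\,q(\mathrm dz)$. The mixing law can only be sampled, while the conditional layer is explicit. For a sample $(z,x)$, define the score residual $f=s_p(x)-s_{q(\cdot|z)}(x)$. The denoising identity (Vincent, 2011) gives

$$\mathbb E[f\mid x]=s_p(x)-s_q(x).\tag{1}$$

In a fully implicit model, only $x$ is available.

### 2.2 Kernel Stein Discrepancy

The KSD was introduced by Liu et al. (2016), Chwialkowski et al. (2016) and Gorham and Mackey (2017). We allow matrix-valued kernels (Barp et al., 2019) and kernels that read the target locally (Chen et al., 2018). With $y=(x,J^r\log\tilde p(x))$, and primes denoting an independent copy, set

$$\mathrm{KSD}_K(q\|p)^2=\mathbb E\big[f^TK(y,y')f'\big].\tag{2}$$

By (1), this depends only on the marginal $q$. For $K=k(x,x')I$, it is the KSIVI loss.

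## 3 Proposed Framework

### 3.1 Training Objective

The *record* of order $r\ge1$ of a sample $(z,x)$ is

$$e=\big(x,\ J^r\log\tilde p(x),\ J^{r-1}s_{q(\cdot|z)}(x)\big).$$

Its first two entries form the *target record* $y$. An estimator is a function $\Phi$ of $m\ge2$ independent records, and it is unbiased for the objective

$$\mathcal L(q,\tilde p)=\mathbb E\,\Phi(e_1,\dots,e_m).\tag{3}$$

Averaging over permutations and over any internal randomness, we take $\Phi$ to be symmetric and deterministic. A priori, $\mathcal L$ may depend on the normalization of $\tilde p$ and on how $q$ is written as a mixture.

We impose a requirement on $\mathcal L$ only for a small class of well-behaved problems. Let

$$\mathcal U=\{-\|x\|^2/2+w(x):\ w\in C_b^\infty\}.$$

In a *test problem*, $\log\tilde p\in\mathcal U$ and $q$ is a finite mixture of densities whose logarithms lie in $\mathcal U$.

**Definition 3.1.** The estimator $\Phi$ is *proper* if, for every test target, every test mixture with marginal $p$ minimizes $\mathcal L(\cdot,\tilde p)$ among test mixtures.

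### 3.2 Practical Implementation

One way to build a proper estimator is to run KSIVI on two samples, with a kernel computed from the others:

$$\Phi=c+f_1^TK(y_1,y_2;e_3,\dots,e_m)f_2.\tag{4}$$

If $K$ is PSD in its first two arguments, then $\mathcal L\ge c$, and (1) gives equality at $q=p$. So the symmetrization of (4) is proper. Training proceeds as in Algorithm 1 of Cheng et al. (2024), with a held-out batch for the kernel. We now show that every proper objective has the form (4).

## 4 Theoretical Results

**Assumption 4.1.** The function $\Phi$ is *tame*: it is smooth, and it and each of its derivatives grow at most polynomially.

This holds for KSIVI with the Gaussian or inverse multiquadric kernel.

**Theorem 4.2 (Two samples).** Let $m=2$ and let Assumption 4.1 hold. Then $\Phi$ is proper if and only if there are a constant $c$ and a tame PSD kernel $K$ on target records such that, in every test problem,

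$$\mathcal L(q,\tilde p)=c+\mathrm{KSD}_K(q\|p)^2.$$

The kernel uses records of order at most $4r-1$.

The content of the theorem is that *one* kernel serves all targets and reads the target only at its two arguments. For a single fixed $p$, one could put a quadratic objective in Stein form by solving a partial differential equation, but that kernel would not be computable from the records.

**Theorem 4.3 (Any batch size).** Let $\Phi$ be proper and satisfy Assumption 4.1. There are a constant $c$ and a tame function $K$ of records of order $4r-1$, symmetric as a kernel in its first two arguments, such that

$$\mathcal L(q,\tilde p)=c+\mathbb E\big[f_1^TK(y_1,y_2;e_3,\dots,e_m)f_2\big].\tag{5}$$

Moreover, there are constants $C,N$ and a polynomially weighted Matérn kernel $k$ on target records, all depending only on $\Phi$, such that

$$|\mathcal L(q,\tilde p)-c|\le C\,\big(\mathbb E(1+\|e\|)^N\big)^{m-2}\ \mathrm{KSD}_{kI}(q\|p)^2.\tag{6}$$

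These conclusions, and the identity in Theorem 4.2, extend beyond test problems. They hold whenever $\log\tilde p$ and each $\log q(\cdot|z)$ are tame and the records have finite moments of all orders.

By (6), as long as these moments stay bounded, an error that one two-sample KSD misses is also missed by $\mathcal L$. Also, $c$ does not change when $\tilde p$ is rescaled. Hence no objective of this type is a bound on the log evidence that is tight at the posterior.

Most methods use only first-order scores, and then the kernel is more constrained. Write $a=s_p(x)$ and $b=s_{q(\cdot|z)}(x)$.

**Theorem 4.4 (First-order scores).** Let $\Phi$ be proper.

(a) *Semi-implicit models.* If $m=2$ and $\Phi$ is a tame function of $(x,a,b)$ and $(x',a',b')$, then the PSD kernel in Theorem 4.2 can be taken of the form $K(x,a;x',a')$.

(b) *Implicit models.* Suppose that $\Phi$ depends only on the pairs $(x_i,a_i)$ and is merely continuous with polynomial growth. Then (5) holds in test problems with a continuous kernel $K(x_1,x_2;e_3,\dots,e_m)$. If $m=2$, then $K(x,x')$ is PSD and

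$$\Phi=c+\sum_{i,j}(a_i+\partial_{x_i})(a'_j+\partial_{x'_j})K_{ij}(x,x'),\tag{7}$$

with derivatives in the sense of distributions.

Equation (7) is the classical Stein kernel. Comparing (a) with (b) shows what the conditional score adds for smooth pairwise estimators: the kernel may depend on the target score without any Hessian being evaluated.

**Corollary 4.5.** Let $\Phi$ be as in Theorem 4.4(b), with $m=2$, and nonconstant.

1. Replacing the scores by independent unbiased estimates does not change $\mathcal L$.
2. $\Phi$ is unbounded in the scores. In particular, it cannot be a function of clipped scores.
3. $\Phi$ is not invariant under all translations and dilations of $\mathbb R^d$.

Definition 3.1 asks for correctness across many conditional layers. One might hope to gain freedom by tailoring the estimator to a single Gaussian layer, and asking for correctness only on the targets that this layer can represent. The Stein form is still forced.

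**Theorem 4.6 (One Gaussian layer).** Fix $\sigma\in(0,\infty)^d$ and let $x=z+\sigma\odot\xi$ with $\xi\sim\mathcal N(0,I)$. Let $\Phi$ be a symmetric two-sample estimator that is polynomial in $(\xi,\xi')$. Let its coefficients be tame functions of $(y,y')$ that involve $\log\tilde p$ only through derivatives of positive order. Suppose that every finite mixture $p$ of these Gaussians minimizes $\mathcal L(\cdot,p)$ among such mixtures. Then there are a constant $c$ and a tame symmetric kernel $K$ on target records such that

$$\mathcal L(q,p)=c+\mathbb E[f^TK(y,y')f']$$

for all such mixtures $q$ and $p$.

Finally, we consider update rules that need not come from an objective. Let $\Psi$ be tame and $\mathbb R^d$-valued, and move samples with velocity

$$v(x)=\mathbb E_{x'\sim q}\,\Psi(x,s_p(x);x',s_p(x')).$$

The KL divergence then changes at the rate $-\mathbb E_q[v\cdot(s_p-s_q)]$.

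**Theorem 4.7 (Particle flows).** This rate is nonpositive in every test problem if and only if

$$\Psi=K(x,x')\,a'+\nabla_{x'}\!\cdot K(x,x')+Aa+\nabla_x\!\cdot A,$$

where $K$ and $A=A(x;x',a')$ are tame, $A$ is antisymmetric, and $K(x,x')+K(x',x)^T$ is a PSD kernel.

The first two terms are SVGD with a matrix-valued kernel (Liu and Wang, 2016; Wang et al., 2019). The last two give a velocity field that preserves $p$ and does not change the KL divergence.

The proofs are in Appendix A and have three steps. First, minimality at the target gives a multilinear identity in which all samples share one target. Second, we perturb the target on disjoint balls to show that the identity survives when *each sample has its own target*. Third, we treat the samples one at a time, and each then satisfies a linear identity, which must be Stein's.

## 5 Related Works

The closest work is KSIVI (Cheng et al., 2024), with its statistical and hierarchical extension (Yu et al., 2026). These papers construct a proper estimator and analyze its optimization. Operator VI (Ranganath et al., 2016) gives a general way to build objectives from operators with mean zero under the target. Mijoule et al. (2018) and Liu et al. (2026) survey Stein operators and the resulting discrepancies. These works take a Stein operator as their starting point. To our knowledge, its necessity has not been shown before.

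Halmos (1946) identified the functionals that have unbiased finite-sample estimators. Kimpara et al. (2023) study losses that are minimized by the right generative model and have only sample access to it. Their spaces are discrete, and locality in an unnormalized target plays no role.

Parry et al. (2012) and Ehm and Gneiting (2012) classify local proper scoring rules by variational calculus, and their work suggested our approach. There the sampled law is fixed and the evaluated density is optimized, which allows a large nonlinear family of rules. In VI the roles are reversed, and the answer is much more rigid. Theorem 4.7 is a counterpart for interacting particles of the complete recipe for diffusion samplers of Ma et al. (2015).

Three ingredients of the proofs come from elsewhere. Lemma A.1 is a weighted form of the classical fact that null Lagrangians are divergences (Olver, 1993). Varying a field at distinct points, as in Lemma A.3, is used for multilocal functionals by Fredenhagen and Rejzner (2013). Theorem 4.4(b) uses the theorem of Kinderlehrer and Pedregal (1991) on oscillating gradients.

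## 6 Conclusion

We classified the variational objectives that have smooth unbiased estimators built from samples and local score information, and that are minimized at the target. All have the form of the KSIVI loss. Within this class, designing an objective amounts to designing a kernel.

## 7 Limitation

The batch size is fixed, and the target is evaluated only at the samples. This excludes inner loops. We also exclude importance weights built from values of the conditional density, and these can behave differently. For example, with $z'$ independent of $x$, the ratio $q(x|z')/\tilde p(x)$ has mean $(1+\chi^2(q\|p))/\int\tilde p$, whose minimum depends on the normalization.

Except in Theorem 4.4(b), we assume smoothness, so the converse does not cover rough semi-implicit estimators such as the one with a Riesz kernel. We do not claim that the kernel is pointwise PSD when $m>2$ or in Theorem 4.6. The results concern objectives and do not address the convergence of training.

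## A Proofs

### A.1 Preliminaries

**Record measures.** Write $\tilde p=e^U$, and write each weighted component of $q$ as $e^V$. A record has coordinates $x$, $U_\beta$ for $|\beta|\le r$, and $V_\beta$ for $1\le|\beta|\le r$. Thus $U_0$ is the value of $U$, $a=\nabla U$, $b=\nabla V$ and $f=a-b$. For $U,V\in\mathcal U$ and a function $\psi$ of a record of any order, put

$$\ell_{U,V}(\psi)=\int\psi\big(x,JU(x),J\nabla V(x)\big)\,e^{V(x)}\,\mathrm dx.$$

A *record measure* with target $U$ is a finite sum $\sum_k\ell_{U,V_k}$. It is *exact* if $\sum_ke^{V_k}$ is a constant multiple of $e^U$. The record measures of mass one are the laws of records in test problems. Adding a constant to $V$ only rescales $\ell_{U,V}$.

For a function $\Theta$ of several records, $\Theta(\mu_1,\dots,\mu_n)$ denotes its integral against $\mu_1\otimes\dots\otimes\mu_n$. A superscript $(j)$ means that an operator acts on the $j$-th record.

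We use two elementary facts throughout. First, any prescribed jets at finitely many distinct points are attained by a member of $\mathcal U$. Second, tame integrands and their derivatives are bounded by a polynomial times a Gaussian. We may therefore differentiate under integrals and integrate by parts, and operations on different records commute.

**Operators.** Let

$$D_i=\frac{\partial}{\partial x_i}+\sum_\beta U_{\beta+\mathbf 1_i}\frac{\partial}{\partial U_\beta}+\sum_\beta V_{\beta+\mathbf 1_i}\frac{\partial}{\partial V_\beta}$$

be the total derivative, and set $T_i=D_i+a_i$ and $\tilde T_i=D_i+b_i$. Since $e^UT_ig=D_i(e^Ug)$, the $T_i$ commute. Likewise $e^V\tilde T_ig=D_i(e^Vg)$, which integrates to zero. Hence, for every record measure $\mu$ and tame vector field $F$,

$$\mu(T\cdot F)=\mu(F\cdot f).\tag{8}$$

For a function $\alpha$ of the target record and a function $\psi$ of the full record, define

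$$\mathcal E\alpha=\alpha+\sum_{|\beta|\ge0}(-T)^\beta\frac{\partial\alpha}{\partial U_\beta},\qquad \mathcal A\psi=\psi+\sum_{|\beta|\ge1}(-\tilde T)^\beta\frac{\partial\psi}{\partial V_\beta}.$$

These are first variations. For $h\in C_b^\infty$, integration by parts gives

$$\frac{\mathrm d}{\mathrm dt}\Big|_{0}\int\alpha\big(x,J(U+th)\big)e^{U+th}\,\mathrm dx=\int(\mathcal E\alpha)\,h\,e^U\mathrm dx,\tag{9}$$

$$\frac{\mathrm d}{\mathrm dt}\Big|_{0}\ell_{U,V+th}(\psi)=\int(\mathcal A\psi)\,h\,e^V\mathrm dx.\tag{10}$$

Taking $h=1$ in (10) shows that $\mu(\psi)=\mu(\mathcal A\psi)$. Let $\mathcal A_0\psi$ be the function of the target record obtained from $\mathcal A\psi$ by setting every $V_\beta=U_\beta$.

For $\beta\ne0$, let $i(\beta)$ be the first index with $\beta_i>0$. Define

$$(S\alpha)_i=M\sum_{\beta:\,i(\beta)=i}(-T)^{\beta-\mathbf 1_i}\frac{\partial\alpha}{\partial U_\beta},\qquad Mg=\int_0^\infty e^{-\tau}\,g\big|_{U_0\to U_0-\tau}\,\mathrm d\tau.$$

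Finally, set

$$R=S\mathcal A_0,\qquad Q\psi=(R\psi)\cdot f,\qquad P=I-Q.$$

All these operators are linear and preserve tameness. If $\psi$ has order $r$, then $\mathcal A\psi$ has order at most $2r$, and $R\psi$ has order at most $4r-1$.

Call $\alpha$ *null* if $\int\alpha(x,JU)e^U\mathrm dx=0$ for all $U\in\mathcal U$. Call $\psi$ *centered* if $\nu(\psi)=0$ for all exact $\nu$.

**Lemma A.1.** If $\alpha$ is tame and null, then $\alpha=T\cdot S\alpha$. If moreover $\alpha$ depends only on $(x,a)$, then $S\alpha$ depends only on $x$.

*Proof.* The operator $M$ commutes with each $T_i$. Integration by parts in $\tau$ gives $M(g+\partial g/\partial U_0)=g$. Therefore every tame $\alpha$ satisfies

$$M\mathcal E\alpha=\alpha-T\cdot S\alpha.\tag{11}$$

If $\alpha$ is null, (9) shows that $\mathcal E\alpha$ vanishes along every $U$, and hence identically.

For $\alpha=\alpha(x,a)$ we have $S\alpha=\nabla_a\alpha$. The coefficient of $\nabla^2U$ in $T\cdot S\alpha$ is then $\nabla_a^2\alpha$. It must vanish because $\alpha$ does not involve $\nabla^2U$. ∎

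**Lemma A.2.** If $\psi$ is tame and centered, then $\mathcal A_0\psi$ is null, and every record measure $\mu$ satisfies

$$\mu(\psi)=\mu(\mathcal A_0\psi)=\mu(Q\psi).$$

*Proof.* Fix $U,V\in\mathcal U$ and let $h=e^{V-U}\in C_b^\infty$. For small $\varepsilon>0$, the measure

$$\varepsilon\,\ell_{U,V}+\ell_{U,\,U+\log(1-\varepsilon h)}\tag{12}$$

is exact, so it annihilates $\psi$. Differentiating at $\varepsilon=0$ and using (10) gives

$$\ell_{U,V}(\psi)=\int(\mathcal A_0\psi)\,h\,e^U\mathrm dx=\ell_{U,V}(\mathcal A_0\psi).$$

With $V=U$, this shows that $\mathcal A_0\psi$ is null. Lemma A.1 gives $\mathcal A_0\psi=T\cdot R\psi$, and (8) finishes the proof. ∎

The next lemma allows different samples to have different targets.

**Lemma A.3.** Let $\Theta$ be a tame symmetric function of $n$ records, let $X\subset\mathbb R^d$ be finite, and let $U^\circ\in\mathcal U$. Suppose that $\Theta(\nu,\dots,\nu)=0$ for every exact $\nu$ whose target agrees with $U^\circ$ near $X$. Then $\Theta(\nu_1,\dots,\nu_n)=0$ for all exact $\nu_1,\dots,\nu_n$, with arbitrary targets.

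*Proof.* For $\mathbf V=(V_1,\dots,V_L)\in\mathcal U^L$, put $U=\log\sum_le^{V_l}$ and $\nu_{\mathbf V}=\sum_l\ell_{U,V_l}$. After rescaling and splitting components, $\nu_1,\dots,\nu_n$ have this form with a common $L$.

Let every entry of $\mathbf V^\circ$ be $U^\circ-\log L$, and let $\nu^\circ=\nu_{\mathbf V^\circ}$. Call $\mathbf V$ *admissible* if it equals $\mathbf V^\circ$ near $X$. Let $\Theta_k$ be $\Theta$ with its last $n-k$ arguments integrated against $\nu^\circ$. By multilinearity, it suffices to show, for $0\le k\le n$, that

$$\Theta_k(\nu_{\mathbf V_1}-\nu^\circ,\dots,\nu_{\mathbf V_k}-\nu^\circ)=0\quad\text{for all }\mathbf V_1,\dots,\mathbf V_k\in\mathcal U^L.\tag{13}$$

For $k=0$, this is the hypothesis. For $k\ge1$ we use downward induction, starting from $k=n$. If (13) holds for all larger indices, then every admissible $\mathbf V$ satisfies

$$\sum_{j=0}^k\binom nj\,\Theta_j(\nu_{\mathbf V}-\nu^\circ,\dots,\nu_{\mathbf V}-\nu^\circ)=0.\tag{14}$$

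Write $\dot\nu_{\mathbf V}[h]$ for the derivative of $\nu_{\mathbf V+th}$ at $t=0$. The quantity $\nu_{\mathbf V}(\psi)$ is the integral over $x$ of a smooth function of $(x,J^r\mathbf V(x))$. Integrating by parts in each of the $k$ variables therefore gives a smooth tensor-valued function $W$ such that

$$\Theta_k\big(\dot\nu_{\mathbf V_1}[h_1],\dots,\dot\nu_{\mathbf V_k}[h_k]\big)=\int W\big((x_i,J^{2r}\mathbf V_i(x_i))_{i\le k}\big)\big[h_1(x_1),\dots,h_k(x_k)\big]\,\mathrm dx_1\cdots\mathrm dx_k\tag{15}$$

for all $\mathbf V_i\in\mathcal U^L$ and $h_i\in(C_b^\infty)^L$.

Choose distinct points $x_1,\dots,x_k\notin X$, arbitrary jets at these points, and an admissible $\mathbf V$ with those jets. Let the $h_i$ be supported in disjoint closed balls about the $x_i$ that avoid $X$. Because the supports are disjoint,

$$\nu_{\mathbf V+\sum_it_ih_i}=\nu_{\mathbf V}+\sum_i(\nu_{\mathbf V+t_ih_i}-\nu_{\mathbf V}).$$

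Substitute this into (14) and apply $\partial_{t_1}\cdots\partial_{t_k}$ at $t=0$. Each term with $j<k$ is a sum of functions of at most $j$ of the $t_i$, so it drops out. What remains is

$$\Theta_k(\dot\nu_{\mathbf V}[h_1],\dots,\dot\nu_{\mathbf V}[h_k])=0.$$

By (15), $W$ vanishes at the chosen points and jets. Such arguments are dense, so $W\equiv0$. Thus (15) vanishes for all $\mathbf V_i$ and $h_i$. Integrating it along the segments from $\mathbf V^\circ$ to each $\mathbf V_i$ gives (13). ∎

**Proposition A.4.** If $\Phi$ is tame and proper, there is a constant $c$ with the following property. For all exact $\nu_2,\dots,\nu_m$, the function $\psi=(\Phi-c)(\cdot,\nu_2,\dots,\nu_m)$ satisfies $\mathcal A\psi\equiv0$. In particular, for every record measure $\mu$,

$$(\Phi-c)(\mu,\nu_2,\dots,\nu_m)=0.\tag{16}$$

*Proof.* Fix $U$ and an exact probability measure $\nu$ with target $U$. Let $c(U)$ be the minimum of $\mathcal L(\cdot,e^U)$, and put $\psi_\nu=\Phi(\cdot,\nu,\dots,\nu)$.

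Let $\mu$ be a record law with target $U$. Differentiating the objective along $(1-t)\nu+t\mu$ at $t=0$ gives $\mu(\psi_\nu)\ge c(U)$. If $\mu$ is exact, the whole segment is exact and equality holds. By (12), a multiple of any $\ell_{U,V}$ is a component of an exact measure. Each component obeys the inequality and their sum obeys the equality, so

$$\ell_{U,V}\big(\psi_\nu-c(U)\big)=0\quad\text{for all }V\in\mathcal U.\tag{17}$$

By (10), $\mathcal A\psi_\nu=c(U)$ at every record generated by $U$ and any $V$.

Now take two records $e,e'$ of order $2r$ at distinct positions $x,x'$, and choose $U^\circ,V$ that generate both. The function

$$\Theta=(\mathcal A^{(1)}\Phi)(e,\cdot)-(\mathcal A^{(1)}\Phi)(e',\cdot)$$

satisfies the hypothesis of Lemma A.3 with $X=\{x,x'\}$. Hence, for any exact probability measures $\nu_2,\dots,\nu_m$, the function $\mathcal A\,\Phi(\cdot,\nu_2,\dots,\nu_m)$ is constant.

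That constant equals $\Phi(\mu,\nu_2,\dots,\nu_m)$ for every record law $\mu$. In particular, $\Phi(\nu_1,\dots,\nu_m)$ does not depend on the exact probability measure $\nu_1$. By symmetry it depends on none of them, and we call it $c$. ∎

### A.2 Proof of Theorem 4.3

Subtract $c$ from $\Phi$. We first claim that, for all record measures $\mu_1,\dots,\mu_m$,

$$(P^{(2)}\cdots P^{(m)}\Phi)(\mu_1,\dots,\mu_m)=0.\tag{18}$$

By (16), the function $\Phi(\mu_1,\cdot,\nu_3,\dots,\nu_m)$ is centered. Lemma A.2 then gives $(P^{(2)}\Phi)(\mu_1,\mu_2,\nu_3,\dots,\nu_m)=0$. This says that the corresponding function of the third record is centered. Repeating the step proves (18).

By (18), the function $(P^{(2)}\cdots P^{(m)}\Phi)(\cdot,\mu_2,\dots,\mu_m)$ is centered as well. So (18) remains true after inserting either $Q^{(1)}$ or $P^{(1)}$.

Expand $\Phi=\prod_j(P^{(j)}+Q^{(j)})\Phi$. By symmetry, every term with at most one factor $Q$ integrates to zero. Group the other terms by the first two indices that carry a $Q$. It follows that

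$$\Delta:=\Phi-\sum_{i<j}Q^{(i)}Q^{(j)}\prod_{l<j,\ l\ne i}P^{(l)}\,\Phi$$

satisfies $\Delta(\mu_1,\dots,\mu_m)=0$. Taking all $\mu_i$ equal and relabeling gives (5), with

$$K=(R^{(1)}\otimes R^{(2)})\sum_{j=2}^m(j-1)\,P^{(3)}\cdots P^{(j)}\Phi.\tag{19}$$

The product is empty for $j=2$. This kernel is tame, and it is symmetric because $\Phi$ is.

*Other problems.* Apply (10) in each argument to the identity $\Delta(\mu_1,\dots,\mu_m)=0$. This gives $\mathcal A^{(1)}\cdots\mathcal A^{(m)}\Delta\equiv0$. Now $\mathcal A\psi-\psi$ is a sum of terms $\tilde T_ig$. Under the stated conditions, each has conditional mean $\int\partial_i\big(g\,q(x|z)\big)\mathrm dx=0$ given $z$. Hence $\mathbb E\Delta=0$, and (5) still holds.

*The bound (6).* Let $n$ be the dimension of a target record of order $4r-1$, and fix an integer $s>n/2$. The Sobolev space $H^s(\mathbb R^n)$ has a Matérn reproducing kernel $\kappa$.

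Choose $N$ so that the derivatives of $K$ of order at most $s$ in each of $y,y'$ are bounded by a constant times

$$(1+\|y\|)^N(1+\|y'\|)^N\prod_{j\ge3}(1+\|e_j\|)^N.$$

Put $w(y)=(1+\|y\|^2)^{N+n}$ and $k(y,y')=w(y)\kappa(y-y')w(y')$. The Hilbert space of $kI$ is $\mathcal H=(wH^s)^d$. The averaged kernel $\bar K=\mathbb EK(\cdot,\cdot\,;e_3,\dots,e_m)$ then satisfies

$$\|\bar K\|_{\mathcal H\otimes\mathcal H}\le C\big(\mathbb E(1+\|e\|)^N\big)^{m-2}.$$

Let $g=\mathbb E[k(y,\cdot)f]$. The expectation in (5) equals $\langle\bar K,g\otimes g\rangle$, and $\|g\|_{\mathcal H}^2=\mathrm{KSD}_{kI}(q\|p)^2$. The Cauchy–Schwarz inequality gives (6). ∎

### A.3 Proof of Theorem 4.2

Sufficiency was shown in Section 3.2. For necessity, subtract $c$ and set $\Gamma=\mathcal A_0^{(1)}\mathcal A_0^{(2)}\Phi$. By (19), the required identity holds with

$$K=(S^{(1)}\otimes S^{(2)})\Gamma.$$

It remains to show that $K$ is PSD.

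By Proposition A.4, $(\mathcal A_0^{(1)}\Phi)(y,\cdot)$ is centered for every $y$. Lemma A.2 shows that $\Gamma(y,\cdot)$ is null. Applied in both arguments, it also shows that $\mathcal L=\mathbb E\,\Gamma(y,y')$.

Take $q\propto(1+\varepsilon h)p$ with $h\in C_c^\infty$ and $\varepsilon$ small. The constant and linear terms in $\varepsilon$ vanish by nullity, so $\mathcal L\ge0$ gives

$$\iint\Gamma\big(y(x),y(x')\big)\,h(x)h(x')\,p(x)p(x')\,\mathrm dx\,\mathrm dx'\ge0.$$

Thus $\Gamma$ is PSD on the records of any one target. Any finitely many records with distinct positions belong to one target. By continuity, $\Gamma$ is PSD on all target records.

Applying $S$ in both arguments preserves this property. Indeed, $S$ is built from multiplications, derivatives and integrals, and the last two are limits of finite differences and Riemann sums. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

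**Part (a).** Write $H=\nabla^2U$, and let $\psi(x,a,b)$ be centered. Then $\psi(x,a,a)$ is null, and

$$\mathcal A_0\psi=\psi(x,a,a)-T\cdot(\nabla_b\psi)(x,a,a).$$

By Lemma A.1, $\mathcal A_0\psi=T\cdot F$ for a field $F(x,a)$. In particular, $\Gamma$ has this form in each argument. We construct a linear operator $S'$ that recovers such a field from $\alpha=T\cdot F$.

The coefficient of $H$ in $\alpha$ is the symmetric matrix $B_{ij}=\frac12(\partial_{a_j}F_i+\partial_{a_i}F_j)$. It determines the second derivatives of $F$:

$$\partial_{a_j}\partial_{a_l}F_i=\partial_{a_j}B_{il}+\partial_{a_l}B_{ij}-\partial_{a_i}B_{jl}.\tag{20}$$

Taylor's formula gives $F=F(x,0)+A(x)a+F^\circ$, where $A$ is antisymmetric and

$$F_i^\circ=\sum_jB_{ij}(x,0)a_j+\int_0^1(1-t)\sum_{j,l}\big(\partial_{a_j}B_{il}+\partial_{a_l}B_{ij}-\partial_{a_i}B_{jl}\big)(x,ta)\,a_ja_l\,\mathrm dt.$$

Since the $T_i$ commute,

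$$T\cdot(Aa+\nabla\!\cdot\! A)=\sum_{i,j}T_iT_jA_{ij}=0.\tag{21}$$

Therefore $\alpha-T\cdot F^\circ=T\cdot G$ with $G(x)=F(x,0)-\nabla\!\cdot\! A$. We can read off $G$ as $\nabla_a(\alpha-T\cdot F^\circ)$ at $a=0$, $H=0$.

Set $S'\alpha=F^\circ+G$. Reading $B$ at $H=0$, these formulas define a linear operator on all tame $\alpha(x,a,H)$, built from derivatives and integrals. It satisfies $T\cdot S'\alpha=\alpha$ whenever $\alpha=T\cdot F(x,a)$.

Hence $K=(S'^{(1)}\otimes S'^{(2)})\Gamma$ is PSD and depends only on $(x,a;x',a')$. Applying $T\cdot$ in both arguments returns $\Gamma$, and (8) completes the proof.

**Part (b).** Here the exact laws are the laws $\nu_U$ of $(x,\nabla U(x))$ with $x\sim p$. We use the scalar case of the theorem of Kinderlehrer and Pedregal (1991).

> Let $\Omega$ be a ball and $w$ a Lipschitz function on it. Let $(\lambda_x)$ be a measurable family of probability measures on $\mathbb R^d$, supported in one compact set, with means $\nabla w(x)$. Then there are uniformly Lipschitz functions $w_j\to w$, converging uniformly, such that $\int_\Omega g(x,\nabla w_j)\,\mathrm dx\to\int_\Omega\int g(x,\cdot)\,\mathrm d\lambda_x\,\mathrm dx$ for all continuous $g$ on $\bar\Omega\times\mathbb R^d$.

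Their Jensen condition is automatic here, since quasiconvexity is convexity for scalar functions. After cutting off near $\partial\Omega$ and mollifying, we may assume $w_j-w\in C_c^\infty(\Omega)$.

Call a law $\lambda$ of $(x,a)$ *relaxed* if $x$ has a density $p$ with $\log p\in\mathcal U$, the variable $a+x$ is bounded, and $\mathbb E[a|x]=s_p(x)$. We claim that, for continuous $\Theta$ of polynomial growth,

$$\Theta(\nu_U,\dots,\nu_U)=0\ \text{ for all }U\quad\Longrightarrow\quad\Theta(\lambda,\dots,\lambda)=0\ \text{ for all relaxed }\lambda.\tag{22}$$

To see this, apply the theorem to $w=\log p$ and the conditional laws of $a$, leaving $\log p$ unchanged outside $\Omega$. The resulting exact laws have uniformly bounded moments. They converge weakly to the law that equals $\lambda$ over $\Omega$ and $\nu_{\log p}$ outside it. Pass to the limit, and then let $\Omega$ increase to $\mathbb R^d$.

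We draw two consequences, which replace Lemmas A.3 and A.2.

First, convex combinations of the $\nu_U$ are relaxed. By polarization, a symmetric $\Theta$ as in (22) satisfies $\Theta(\nu_{U_1},\dots,\nu_{U_n})=0$ for all $U_1,\dots,U_n$.

Second, let $\psi(x,a)$ be continuous, of polynomial growth, and centered. Add a bounded mean-zero noise $\zeta$ to $a$ on an arbitrary ball of positions. By (22), $\mathbb E\psi(x,s_p(x)+\zeta)=\psi(x,s_p(x))$ for all $x$. Since $s_p(x)$ is arbitrary, $\psi$ is affine in $a$:

$$\psi=F(x)\cdot a+g(x),\qquad F_i(x)=\psi(x,\mathbf 1_i)-\psi(x,0).$$

Because $\int(F\cdot\nabla V+g)e^V\mathrm dx=0$ for all $V\in\mathcal U$, we have $g=\nabla\!\cdot\! F$ in distributions. For the same reason, $\mu(\psi)=\mu(F\cdot f)$ for every record measure. So the identity $\mu(\psi)=\mu(Q\psi)$ holds with $R\psi:=F$.

Now the proof of (17) used no smoothness. It gives $\psi_{\nu_U}(x,\nabla U(x))=c(U)$ for all $x$. Given any $(x,a)$, replace $U$ by $U+\varepsilon\chi((\cdot-x)/\varepsilon)$, where $\chi\in C_c^\infty$ and $\nabla\chi(0)=a-\nabla U(x)$. Letting $\varepsilon\to0$, dominated convergence gives

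$$\psi_{\nu_U}(x,a)=c(U)\quad\text{for all }(x,a).$$

Apply the first consequence to $\Phi((x,a),\cdot)-\Phi((x',a'),\cdot)$. It shows that $\Phi((x,a),\nu_{U_2},\dots,\nu_{U_m})$ does not depend on $(x,a)$. By symmetry it is a constant $c$, so (16) holds. The expansion in Section A.2 now gives (5) and (19) with the new $R$.

For $m=2$, the function $\Phi-c$ is centered in each argument. The second consequence, applied in each, gives (7). The argument of Section A.3 shows that $\Phi-c$ is PSD. Hence so is $K$, which is a finite difference of it in both arguments. ∎

**Corollary 4.5.** By (7), $\Phi$ is affine in each score, which proves the first statement. If $\Phi$ is nonconstant, then $K\ne0$, which proves the second.

Invariance under $(x,a)\mapsto(\lambda x+t,a/\lambda)$ would give $K(\lambda x+t,\lambda x'+t)=\lambda^2K(x,x')$. Taking $x'=x$ and $t=(1-\lambda)x$ gives $K(x,x)=0$. A PSD kernel that vanishes on the diagonal is zero, which proves the third statement. ∎

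### A.5 Proof of Theorem 4.6

Let $N_z$ be the conditional density. The Hermite polynomials satisfy $\mathrm{He}_\beta(\xi)N_z=(-\sigma)^\beta\partial_x^\beta N_z$. Expanding $\Phi$ in them and integrating by parts gives

$$\mathcal L=\mathbb E\,\Gamma(y,y')$$

for a tame symmetric $\Gamma$ that does not involve $U_0$.

Let $p$ range over finite positive combinations of the $N_z$, with mass $|p|$. Write $\Gamma_p(x,x')$ for $\Gamma$ evaluated along $\log p$, and $c(p)$ for the minimum value of the objective. Neither changes when $p$ is rescaled.

For $p_\varepsilon=p+\varepsilon N_z$, the score grows linearly and its derivatives are bounded, uniformly in $\varepsilon\ge0$. Each derivative of $N_z/p_\varepsilon$ is bounded by a constant times $N_z/p_\varepsilon$. These bounds justify the limits and derivatives in $\varepsilon$ below. We also use that a tempered distribution annihilating every $N_z$ is zero, since the Fourier transform of a Gaussian has no zeros.

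*Step 1.* If $N_z$ is a component of $p$, minimality in the mixture weights gives

$$\iint\Gamma_p(x,x')N_z(x)p(x')\,\mathrm dx\,\mathrm dx'=c(p)|p|.$$

For any other $z$, apply this to $p_\varepsilon$ and let $\varepsilon\to0$. Hence

$$\int\Gamma_p(x,x')p(x')\,\mathrm dx'=c(p)|p|\quad\text{for all }x.\tag{23}$$

*Step 2.* Normalize $|p|=1$ and differentiate (23) along $p_\varepsilon$ at $\varepsilon=0$. With $\dot c$ the right derivative of $c(p_\varepsilon)$, this gives

$$\sum_\beta\theta_\beta(x)\,\partial^\beta(N_z/p)(x)+\int(\mathcal E^{(2)}\Gamma)_p(x,x')N_z(x')\,\mathrm dx'=\dot c+c(p),\tag{24}$$

where the coefficients $\theta_\beta$ do not depend on $z$.

The left side pairs $N_z$ with a distribution supported at $x$ plus a smooth function of polynomial growth. The right side does not depend on $x$. Subtract the equations for two distinct values of $x$. The resulting distribution annihilates every $N_z$, so its two singular parts and its smooth part all vanish. Thus the first sum in (24) is zero, and $(\mathcal E^{(2)}\Gamma)_p(x,x')=\lambda_p(x')$ does not depend on $x$.

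*Step 3.* Equation (24) now reads $\int\lambda_pN_z=\dot c+c(p)$. Differentiating $\iint\Gamma_p\,p\,p=c(p)|p|^2$ instead, and using symmetry, gives $2\int\lambda_pN_z=\dot c+2c(p)$. Therefore $\dot c=0$ and $\lambda_p\equiv c(p)$.

Any two mixtures are joined to their sum by adding one component at a time. So $c(p)$ is a constant $c$.

*Step 4.* By symmetry, $g=\mathcal E^{(1)}\Gamma-c$ also vanishes along every $p$. Fix $x\ne x'$ and differentiate $g_{p_\varepsilon}(x,x')=0$. This gives a distribution supported on $\{x,x'\}$ that annihilates every $N_z$. Hence all partial derivatives of $g$ in the jet coordinates vanish along $p$. By continuity they also vanish when $x=x'$. It follows that $\mathcal E^{(2)}g=0$ along $p$.

On functions that do not involve $U_0$, identity (11) reads $T\cdot S=I-\mathcal E$. Along every $p$ we therefore have

$$(T\cdot S)^{(1)}(T\cdot S)^{(2)}\Gamma=\Gamma-\mathcal E^{(1)}\Gamma-\mathcal E^{(2)}\Gamma+\mathcal E^{(2)}\mathcal E^{(1)}\Gamma=\Gamma-c.$$

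Integrating by parts as in (8) proves the theorem with $K=(S^{(1)}\otimes S^{(2)})\Gamma$. ∎

### A.6 Proof of Theorem 4.7

Suppose that $\Psi$ has the stated form. By (8) and (21),

$$\mathbb E_q[v\cdot(s_p-s_q)]=\mathbb E[f^TK(x,x')f']\ge0.$$

Conversely, let $y=(x,a,H)$. With $T$ acting on the first argument of $\Psi$, define

$$\Gamma(y,y')=(T\cdot\Psi)(x,a,H;x',a')+(T\cdot\Psi)(x',a',H';x,a).$$

By (8), $\mathbb E\Gamma=2\,\mathbb E_q[v\cdot(s_p-s_q)]$. This is nonnegative and vanishes at $q=p$, so $\Gamma$ is a proper estimator with $c=0$. It does not involve $V$, so $\mathcal A_0$ leaves it unchanged. Section A.3 shows that $\Gamma$ is PSD and null in each argument.

Let $\theta=\delta_{(x,a,H)}-\delta_{(x,a,0)}$. Each summand of $\Gamma$ is independent of one of $H,H'$, so $\Gamma(\theta,\theta)=0$. The Cauchy–Schwarz inequality gives $\Gamma(\theta,\cdot)=0$. This says that the symmetric part of $\nabla_a\Psi$ vanishes.

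By (20), $\Psi$ is affine in $a$, with an antisymmetric coefficient $A(x;x',a')$. Write

$$\Psi=G(x;x',a')+Aa+\nabla_x\!\cdot\! A.$$

By (21), $T\cdot\Psi=G\cdot a+\nabla_x\!\cdot\! G$.

The second summand of $\Gamma$ is null in $y'$, and hence so is the first. Taking the coefficient of $a$ shows that each $G_i(x;\cdot)$ is null. Lemma A.1 gives

$$G=K(x,x')a'+\nabla_{x'}\!\cdot\! K(x,x').$$

Finally, $K(x,x')+K(x',x)^T=\nabla_a\nabla_{a'}^T\Gamma$, which is PSD because $\Gamma$ is. ∎
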